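\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\E}{\mathbf{E}}
\renewcommand{\P}{\mathbf{P}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\eps}{\epsilon}

\title{On the limits of guaranteed inference in regression models with a random noise level}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In an optional regression model whose noise intensity is bounded by a random variable $\xi$, the test of Abdelghani, Melnikov and Pak uses information $4\delta^{-2}\eps^{-1}\E\xi$ to distinguish $\theta=0$ from $|\theta|\ge\delta$ with error probabilities at most $\eps$. We determine how far this can be improved when the information process is unbounded and has bounded jumps. If observation stops at a prescribed amount of information, the minimax amount as $\eps\to0$ is asymptotic to $\delta^{-2}\eps^{-1/p}\log\log(1/\eps)/\log\frac{p}{p-1}$ under $\E\xi^p\le1$, $p>1$, and to $\delta^{-2}\eps^{-1}\log^*(1/\eps)$ under $\P\{\xi>x\}\le1/x$. If the stopping rule is free, the minimax expected information under the two hypotheses is asymptotic to $\delta^{-2}(p^{p-1}/(e\eps))^{1/p}$ under $\E\xi^p\le1$, $p\ge1$. We deduce that for $p>1$ no estimator using a prescribed amount of information has a $2p$-th error moment bounded uniformly over $\theta\in\mathbb R$ and $\E\xi^p\le1$.
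\end{abstract}

\section{Introduction}

In regression with martingale errors, the information carried by the data is itself a random process. The sequential least squares (LS) method observes the model until this process reaches a prescribed value $H$, and so obtains an accuracy that is known in advance. For c\`adl\`ag semimartingales this theory was developed by Melnikov and Novikov \cite{MN} and by Galtchouk and Konev \cite{GK}. Abdelghani, Melnikov and Pak \cite{AMP} treat optional semimartingales. They assume that the intensity of the noise is bounded by a \emph{random variable} $\xi$. Their Theorem~4.1 bounds the mean square error by $\E\xi/H$. Their Theorem~4.2 distinguishes $\theta=0$ from $|\theta|\ge\delta$, with error probabilities at most $\eps$, when
\begin{equation}\label{source}
H\ge4\delta^{-2}\eps^{-1}\E\xi .
\end{equation}

When $\xi$ is a constant, robust procedures replace $\eps^{-1}$ by the optimal order $\log(1/\eps)$. See \cite{NY,Cat,DLLO} for independent observations and \cite{WR} for martingale errors. The limitations caused by an unknown variance in independent samples are studied in \cite{DLLO,HMN}. If $\xi$ is random but is fixed at time zero, one can condition on it, and $\E\xi^p\le1$ then gives the order $\eps^{-1/p}$. The assumption of \cite{AMP}, however, lets the noise level grow in response to the noise itself. We show that this changes the answer. We know of no earlier lower bound that uses this possibility.

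In the first part of the paper, observation stops at a prescribed amount of information, as in \cite{AMP}, but the test is arbitrary. We bound the required amount from both sides for any given bound on the tail of $\xi$, and we find its exact asymptotics in the first and last cases of the table below. In the second part the stopping rule is also arbitrary, and the cost is the largest expected information under the two hypotheses. The table lists the minimax costs, multiplied by $\delta^2$, as $\eps\to0$. Here $\log^*x$ is the number of times the logarithm must be applied to $x$ to obtain a number at most $1$.

\begin{center}
\renewcommand{\arraystretch}{1.9}
\begin{tabular}{lcc}
\hline
Condition on $\xi$ & Prescribed information & Free stopping\\
\hline
$\P\{\xi>x\}\le1/x$ & $\sim\eps^{-1}\log^*(1/\eps)$ & not treated\\
$\E\xi\le1$ & $\asymp\eps^{-1}$ & $\sim(e\eps)^{-1}$\\
$\E\xi^p\le1,\ p>1$ & $\sim\dfrac{\eps^{-1/p}\log\log(1/\eps)}{\log(p/(p-1))}$ & $\sim\Big(\dfrac{p^{p-1}}{e\eps}\Big)^{1/p}$\\[2mm]
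\hline
\end{tabular}
\end{center}

The upper bounds hold in all optional models whose information process tends to infinity and has jumps bounded by a known constant. The lower bounds hold already for $X_t=\theta t+M_t$ with c\`adl\`ag noise.

Thus the order in \eqref{source} is optimal, and free stopping reduces the constant $4$ exactly to $1/e$. Weakening $\E\xi<\infty$ to the corresponding tail bound costs a factor $\log^*(1/\eps)$. Under a moment condition of higher order, every test with prescribed information is worse than the best sequential test by an unbounded factor. It also follows that, with prescribed information, the mean square guarantee has no analogue bounding the $2p$-th moment of the error by $\E\xi^p$, whatever estimator is used.

Section 2 describes the model and proves two auxiliary results, the second of which is the main construction. Sections 3 and 4 deal with prescribed information and with free stopping, respectively. Section 5 contains the consequence for estimation and some examples.

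\section{Regression model with a random noise level}

We use the notation of \cite{AMP,AM}. On a stochastic basis $(\Omega,\mathcal F,\mathbf F,\P)$, which need not satisfy the usual conditions, let
\[
X_t=\theta\,f\circ a_t+M_t .
\]
Here $\theta\in\mathbb R$, the process $a$ is increasing and strongly predictable, and $M$ is an optional locally square integrable martingale. The symbol $\circ$ denotes the optional integral of a pair $f=(f^r,f^g)$, with $f^r$ predictable and $f^g$ optional. Put
\[
F=f^2\circ a,\qquad N=f\circ M,\qquad Y=f\circ X=\theta F+N .
\]
The processes $Y$ and $F$ are observed, and $F$ is the \emph{information}. We make two assumptions:
\begin{gather}
\langle N\rangle=c\circ F,\qquad 0\le c^r,c^g\le\xi, \label{A1}\\
F_\infty=\infty,\qquad F_{t+}-F_{t-}\le\kappa\quad(t\ge0). \label{A2}
\end{gather}
Condition \eqref{A1} is the bound $d\langle M\rangle/da\le\xi$ in the form in which it is used in \cite{AMP}. We may take $c^g=c^r$ wherever $F_{t+}=F_t$. The finite random variable $\xi$ is not observed. In \eqref{A2}, $F_{0-}=0$ and $\kappa\ge0$ is a known constant. The bound on jumps holds whenever $a$ is continuous, and in discrete time when the regressors are bounded.

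From optional calculus \cite{AM} we need the rule $\langle g\circ N\rangle=g^2\circ\langle N\rangle$ and the local character of the integral. Localization is understood to include the right jump at the localizing time. Hence, for an optional local martingale $L$, the process $L_+=(L_{t+})$ is a c\`adl\`ag local martingale of $(\mathcal F_{t+})$. We call a model \emph{basic} if $f=1$, $a_t=t$ and $M$ is c\`adl\`ag with $M_0=0$. In a basic model $Y=X$ and $F_t=t$.

Let $U$ be uniform on $(0,1)$, and let $Q:(0,1]\to(0,\infty)$ be non-increasing. We consider three classes of models satisfying \eqref{A1} and \eqref{A2}:
\begin{itemize}
\item $\mathcal T_Q$, in which $\xi$ is stochastically dominated by $Q(U)$;
\item $\mathcal W_p$, in which $\P\{\xi>x\}\le x^{-p}$ for $x>0$ (this is $\mathcal T_Q$ with $Q(u)=u^{-1/p}$);
\item $\mathcal L_p$, in which $\E\xi^p\le1$.
\end{itemize}
By Markov's inequality, $\mathcal L_p\subset\mathcal W_p$. For $v>0$ put
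\[
\Phi_v(u)=\frac1v\int_0^u\big(Q(s)\wedge v\big)\,ds,\qquad 0\le u\le1 .
\]
This function is increasing, and $\Phi_v(u)\le u$.

Fix $\delta>0$. All tests below are tests of $\theta=0$ against $|\theta|\ge\delta$, and may use independent randomization. Let $\tau_H=\inf\{t\ge0:F_t\ge H\}$. An \emph{$H$-test} is one that depends only on the paths of $Y_+$ and $F_+$ up to $\tau_H$. For a class $\mathcal C$, let $H(\mathcal C,\eps)$ be the infimum of those $H$ for which some $H$-test errs with probability at most $\eps$ in every model of $\mathcal C$ with $\theta=0$ or $|\theta|\ge\delta$.

Our tests divide the information into blocks of size $h>\kappa$. Let $\G_i=\mathcal F_{\tau_{ih}+}$, and let $y_i,d_i,\eta_i$ be the increments of $Y_+,F_+,N_+$ between $\tau_{(i-1)h}$ and $\tau_{ih}$. Since $ih\le F_{\tau_{ih}+}\le ih+\kappa$, we have
\[
y_i=\theta d_i+\eta_i,\qquad h-\kappa\le d_i\le h+\kappa .
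\]

\begin{lemma}\label{blocks}
\textup{(i)} For each $v>0$ there are $(\G_i)$-martingale differences $\eta_i^v$ that coincide with $\eta_i$ on $\{\xi\le v\}$ and satisfy $\E[(\eta_i^v)^2\mid\G_{i-1}]\le(h+\kappa)v$. In the class $\mathcal T_Q$, for $A\in\G_{i-1}$ and $r>0$,
\begin{equation}\label{step}
\P\big(A\cap\{|\eta_i^v|\ge r\}\big)\le(h+\kappa)\,v\,r^{-2}\,\Phi_v(\P(A)).
\end{equation}

\textup{(ii)} If $\E\xi<\infty$, then the $\eta_i$ are martingale differences, and there is an adapted sequence $0\le\xi_1\le\xi_2\le\dots\le\xi$ with $\E[\eta_i^2\mid\G_{i-1}]\le(h+\kappa)\E[\xi_i\mid\G_{i-1}]$.
\end{lemma}

\begin{proof}
(i) Put $N^v=I_{\{c\le v\}}\circ N$, and let $\eta_i^v$ be the block increments of $N^v_+$. On $\{\xi\le v\}$ the integrand equals $1$, so $N^v=N$ there. The increment of $\langle N^v\rangle_+$ over a block is at most $(h+\kappa)(\xi\wedge v)$. Therefore $N_+^v$, stopped at any $\tau_{ih}$, is a square integrable martingale, and
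\[
\E[(\eta_i^v)^2\mid\G_{i-1}]\le(h+\kappa)\E[\xi\wedge v\mid\G_{i-1}].
\]
Now \eqref{step} follows from Chebyshev's inequality and
\[
\E[\xi\wedge v;A]\le\int_0^v\min\big(\P(A),\P\{Q(U)>x\}\big)\,dx=v\,\Phi_v(\P(A)).
\]

(ii) The block increments $V_j$ of $\langle N\rangle_+$ are at most $(h+\kappa)\xi$, and so are integrable. The same argument applies to $N$ itself, with $\xi_i=\max_{j\le i}V_j/(h+\kappa)$.
\end{proof}

The next lemma constructs a martingale that imitates a Poisson process. Each successful imitation of a jump moves it onto an event of smaller probability. On that event it can afford a higher noise level, and this makes the next jump easier to imitate. Poisson laws were used for lower bounds with unknown variance in \cite[Section~4.5]{DLLO}. What is added here is the feedback from the path to the noise level. Below, $\Pi$ is a Poisson process of rate $1$.

\begin{lemma}\label{chain}
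Let $v>0$ and $\pi\in(0,1)$. Let $k\ge0$ be an integer, and let $T>0$ satisfy $T\ge k/2$. Suppose that numbers $1=u_0>\dots>u_k>0$ and a Borel function $R:(0,1]\to[0,v]$ satisfy
\begin{equation}\label{budget}
\int_{u_{j+1}}^{u_j}R(u)\,du\ge4v\,u_{j+1},\qquad 0\le j<k .
\end{equation}
Then there are two basic models with the following properties. In the first, $\theta=0$ and $\xi$ is stochastically dominated by $R(U)$. In the second, $\theta=\delta$ and $\P\{\xi=v\}=\pi=1-\P\{\xi=0\}$. For $H=Tv/\delta^2$, the error probabilities $\alpha$ and $\beta$ of any $H$-test in these two models satisfy
\begin{equation}\label{two}
\frac{e^T}{u_k}\,\alpha+\frac{\beta}{\pi}\ge\P\{\Pi_T\le k\}.
\end{equation}
\end{lemma}

\begin{proof}
Measure time in units of $v/\delta^2$ and $X$ in units of $v/\delta$. This divides the drift by $\delta$ and the noise intensity by $v$. We may thus assume that $v=\delta=1$ and $H=T$.

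In the second model a coin is tossed at time zero. With probability $\pi$ we put $X=\Pi$ and $\xi=1$. Otherwise we put $X_t=t$ and $\xi=0$.

For the first model, put $r_j=2(j+1)u_{j+1}/(Tu_j)$ for $j<k$. By \eqref{budget} and $k\le2T$,
\[
r_j\le\frac1{u_j}\int_{u_{j+1}}^{u_j}R(u)\,du .
\]
Also, $\prod_{i<j}(r_i/2)=j!\,u_j/T^j$ for $j\le k$. Take $U_j$ uniform on $(0,u_j)$ and Bernoulli variables $B_j$, all independent and $\mathcal F_0$-measurable, and put
\[
\rho_j=B_j\,R(U_j)\,I_{\{U_j>u_{j+1}\}}\in[0,1].
\]
We choose the mean of $B_j$ so that $\E\rho_j=r_j$.

Given these variables, $X$ starts from $0$ in stage $0$. In stage $j<k$ it makes a jump $+1$ at rate $\rho_j/2$ and a jump $-1$ at the same rate. A jump $+1$ begins stage $j+1$. The process is frozen forever after a jump $-1$, on reaching stage $k$, or at time $T$. Then $X$ is a bounded martingale, and $d\langle X\rangle_t/dt=\rho_j$ during stage $j$. Let $A_j$ be the event that stage $j$ is reached. Condition \eqref{A1} holds with $\xi=\max_{j<k}\rho_jI_{A_j}$, where an empty maximum is $0$.

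The event $A_j$ is independent of $\rho_j$. Integrating over the $j$ jump times gives
\[
\P(A_j)\le\frac{T^j}{j!}\prod_{i<j}\frac{r_i}2=u_j .
\]
The intervals $(u_{j+1},u_j]$ are disjoint, so for $x\ge0$
\[
\P\{\xi>x\}\le\sum_{j<k}u_j\P\{\rho_j>x\}
\le\sum_{j<k}\int_{u_{j+1}}^{u_j}I_{\{R(u)>x\}}\,du\le\P\{R(U)>x\}.
\]

Finally, consider the paths on $[0,T]$ that have exactly $j\le k$ jumps, all equal to $+1$, at times $t_1<\dots<t_j$. With respect to $dt_1\cdots dt_j$, the law of $\Pi$ has density $e^{-T}$ on this set. In the first model the total jump rate is at most $1$, so the density is at least
\[
e^{-T}\,\E\prod_{i<j}\frac{\rho_i}2=e^{-T}\,\frac{j!\,u_j}{T^j}\ge e^{-T}\cdot u_ke^{-T}.
\]
Let $\varphi$ be the probability of rejecting $\theta=0$, as a function of the path. Then
\[
\alpha\ge u_ke^{-T}\,\E[\varphi(\Pi);\Pi_T\le k],\qquad
\beta\ge\pi\,\E[1-\varphi(\Pi);\Pi_T\le k].
\]
These two inequalities give \eqref{two}.
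\end{proof}

\section{Tests with prescribed information}

We begin with an arbitrary tail. For $\pi\in(0,1)$ put $v=Q(\pi)$ and
\begin{equation}\label{iter}
u_0=1,\qquad u_{j+1}=\tfrac15\Phi_v(u_j),\qquad K(\pi)=\min\{j:u_j\le\pi\}.
\end{equation}
Note that $0<u_{j+1}\le u_j/5$. This sequence satisfies \eqref{budget} with $R=Q\wedge v$, because
\begin{equation}\label{iterok}
\int_{u_{j+1}}^{u_j}\big(Q(u)\wedge v\big)\,du\ge v\,\Phi_v(u_j)-vu_{j+1}=4vu_{j+1}.
\end{equation}

\begin{theorem}\label{general}
For every non-increasing $Q:(0,1]\to(0,\infty)$ and every $\eps\in(0,1/7)$,
\[
\frac{Q(7\eps)}{4\delta^2}\,K(7\eps)\le H(\mathcal T_Q,\eps)\le\Big(\frac{800\,Q(\eps/2)}{\delta^2}+12\kappa\Big)K(\eps/2).
\]
\end{theorem}

\begin{proof}
For the lower bound take $\pi=7\eps$, $v=Q(\pi)$, $K=K(\pi)$ and
\[
k=\lfloor(K-1)/2\rfloor,\qquad T=(k+1)/2\ge K/4 .
\]
Apply Lemma~\ref{chain} to the sequence \eqref{iter} and to $R=Q\wedge v$. Both models belong to $\mathcal T_Q$. Since $u_{K-1}>\pi$ and $K-1-k\ge k$, we have $u_k\ge5^k\pi$, and so $e^T/u_k\le2/\pi$. Markov's inequality gives $\P\{\Pi_T\le k\}\ge1/2$. By \eqref{two}, $2\alpha+\beta\ge\pi/2>3\eps$. Hence every $H$-test with $H=Tv/\delta^2$ has an error probability greater than $\eps$.

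For the upper bound we use a majority vote, as in the median-of-means method \cite{NY,DLLO}. Take $\pi=\eps/2$, $v=Q(\pi)$ and $K=K(\pi)$. Observe $4K$ blocks of size $h=200v/\delta^2+3\kappa$. Reject $\theta=0$ if $|y_i|\ge\delta d_i/2$ for at least $2K$ of them.

Call a block bad if $|\eta_i^v|\ge\delta h/3$. Since $d_i\ge2h/3$, an error on $\{\xi\le v\}$ requires at least $2K$ bad blocks. Fix $2K$ blocks, and let $q_j$ be the probability that the first $j$ of them are bad. By \eqref{step} and $h+\kappa\le4h/3$,
\[
q_{j+1}\le\frac{12v}{\delta^2h}\,\Phi_v(q_j)\le\frac1{16}\,\Phi_v(q_j).
\]
It follows that $q_K\le u_K\le\pi$, and then that $q_{2K}\le16^{-K}\pi$. There are at most $2^{4K}$ choices of the blocks. The error probability is therefore at most $\P\{\xi>v\}+\pi\le\eps$.
\end{proof}

For power tails the construction of Lemma~\ref{chain} gives the exact constant. To show this we use a test that takes account of the order in which the large residuals occur.

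\begin{theorem}\label{sharp}
Fix $\delta>0$ and $\kappa\ge0$, and let $\eps\to0$. For $p>1$ and $p'=p/(p-1)$,
\begin{equation}\label{loglog}
H(\mathcal L_p,\eps)\sim H(\mathcal W_p,\eps)\sim\frac{\log\log(1/\eps)}{\delta^2\,\eps^{1/p}\,\log p'} .
\end{equation}
For $p=1$,
\begin{equation}\label{logstar}
H(\mathcal W_1,\eps)\sim\frac{\log^*(1/\eps)}{\delta^2\,\eps}.
\end{equation}
The lower bounds hold for basic models, uniformly in $\delta$.
\end{theorem}

\begin{proof}
Fix $\gamma\in(0,1/20)$. Throughout the proof $\pi$ is a constant multiple of $\eps$, and $v=\pi^{-1/p}$. When $p=1$ we write
\[
m=\log^*(1/\pi),\qquad \ell_0=1/\pi,\qquad \ell_{j+1}=\log\ell_j\quad(j<m).
\]
Then $\ell_m\le1<\ell_{m-1}$ and $m\sim\log^*(1/\eps)$. In this case
\begin{equation}\label{phi1}
\Phi_v(\pi z)=\pi(1+\log z),\qquad1\le z\le1/\pi .
\end{equation}

\emph{Step 1: lower bounds.} Put $\pi=(1+\gamma)\eps$. We shall choose $k\to\infty$, numbers $u_j=\pi z_j$ and a function $R$ such that \eqref{budget} holds, the two models of Lemma~\ref{chain} belong to the required class, and
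\begin{equation}\label{room}
(\log z_k)/k\to\infty .
\end{equation}
Given these, take $T=(1-\gamma)k$. If $\alpha,\beta\le\eps$, the left side of \eqref{two} is at most $e^k/z_k+(1+\gamma)^{-1}$, while the right side tends to $1$. This is impossible for small $\eps$. The required information is therefore at least $(1-\gamma)kv/\delta^2$.

For $\mathcal L_p$ with $p>1$, fix $b\in(0,1/p')$ and put
\[
z_j=\pi^{-b^j},\qquad k=\Big\lfloor(1-\gamma)\frac{\log\log(1/\pi)}{\log(1/b)}\Big\rfloor .
\]
Then $\log z_k\ge(\log(1/\pi))^\gamma$, which gives \eqref{room}. The ratios $u_{j+1}/u_j=z_j^{b-1}$ tend to zero uniformly in $j<k$. Let $R=8vz_j^{b-1}$ on $(u_{j+1},u_j]$, and let $R=0$ on $(0,u_k]$. For small $\eps$ we have $R\le v$, and \eqref{budget} holds. Since $\pi v^p=1$ and $p(1-b)>1$,
\[
\int_0^1R^p\,du\le8^p\sum_{j<k}z_j^{1-p(1-b)}\le8^p\,k\,z_k^{1-p(1-b)}\to0 .
\]
So both models belong to $\mathcal L_p$.

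For $\mathcal W_1$, use the sequence \eqref{iter} and $R=Q\wedge v$. Both models belong to $\mathcal W_1$, and \eqref{budget} holds by \eqref{iterok}. Put $k=\lfloor(1-\gamma)m\rfloor$. The number $\ell_k$ exceeds a tower of $m-k-1\ge\gamma m-1$ exponentials, so $(\log\ell_k)/k\to\infty$. In particular $\ell_k\ge10$ for small $\eps$. We then have $z_j\ge\ell_j/10\ge1$ for all $j\le k$. Indeed, this is true for $j=0$, and by \eqref{phi1} the induction step is
\[
z_{j+1}=\frac{1+\log z_j}5\ge\frac{1+\ell_{j+1}-\log10}5\ge\frac{\ell_{j+1}}{10}.
\]
Thus \eqref{room} holds.

None of these choices depends on $\delta$. Letting $\gamma\downarrow0$, and $b\uparrow1/p'$ when $p>1$, proves the lower bounds.

\emph{Step 2: the test.} We work in $\mathcal W_p$, $p\ge1$, and now put $\pi=(1-\gamma)\eps$. Let
\[
k=\Big\lceil\frac{\log\log(1/\pi)}{\log p'}\Big\rceil\quad\text{if }p>1,\qquad k=m\quad\text{if }p=1 .
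\]
Observe $n=\lceil(1+12\gamma)k/\gamma\rceil$ blocks of size $h=\gamma v/\delta^2$. Write $s_\pm=\gamma(1\pm\gamma)$. For small $\eps$,
\[
s_-\le\delta^2(h-\kappa)/v\le\delta^2(h+\kappa)/v\le s_+ .
\]

We use a clipped quadratic score, in the spirit of Catoni \cite{Cat}:
\[
\phi(x)=2\bar x+\bar x^2,\qquad\bar x=\max(-1,\min(x,1)).
\]
This function is non-decreasing with values in $[-1,3]$. It satisfies $\phi(x)\le2x+x^2$ for all $x$, and $\phi(x)\ge2x$ for $x\le1$. Moreover,
\begin{equation}\label{pair}
\phi(x)+\phi(x')\ge2\min(x+x',1).
\end{equation}
For $x,x'\le1$ this follows from the preceding bound. Otherwise the left side is at least $3-1$.

Call an index $l$ \emph{large} for a vector $x\in\mathbb R^n$ if $|x_l|>\gamma^2$. Let $\sigma(x)$ be the $k$-th large index, or $n$ if there are fewer than $k$ of them. Call $x$ \emph{admissible} if
\begin{equation}\label{adm}
\sum_{i<l\le j}\phi(\lambda x_l)\le\lambda^2s_+(j-i)+k^{2/3}
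\end{equation}
for all $\sigma(x)\le i<j\le n$ and all $\lambda\in\{\pm1,\pm\frac12\}$. Observe that $x$ is admissible if and only if $-x$ is.

For $\vartheta\in\mathbb R$ define the residuals $x_l(\vartheta)=\delta(y_l-\vartheta d_l)/v$. The test accepts $\theta=0$ if and only if $x(0)$ is admissible.

\emph{Step 3: separation.} We claim that, for small $\eps$, the vectors $x(\vartheta)$ and $x(\vartheta')$ cannot both be admissible if $\vartheta'-\vartheta\ge\delta$. Suppose that they are. Then $x=x(\vartheta)$ and $x'=-x(\vartheta')$ are admissible, and
\[
x_l+x_l'\ge s_->2\gamma^2\qquad(1\le l\le n).
\]
These properties are symmetric in $x$ and $x'$, so we may assume that $\sigma=\sigma(x)\le\sigma'=\sigma(x')$. Each index is large for at least one of the two vectors. Hence $\sigma\le2k$.

At most $k$ of the $n_1=\sigma'-\sigma$ indices in $(\sigma,\sigma']$ are large for $x'$. At each of the others, $x_l\ge\gamma(1-2\gamma)$. Inequality \eqref{adm} for $x$ with $\lambda=1$ gives
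\[
2\gamma(1-2\gamma)(n_1-k)-k\le\gamma(1+\gamma)n_1+k^{2/3},
\]
and therefore $\gamma(1-5\gamma)n_1\le(1+2\gamma)k+k^{2/3}$.

On the remaining $n_2=n-\sigma'$ indices, add the inequalities \eqref{adm} for $x$ and $x'$ with $\lambda=\frac12$. By \eqref{pair},
\[
s_-n_2\le\tfrac12s_+n_2+2k^{2/3},
\]
so $\gamma n_2=O(k^{2/3})$. Altogether,
\[
\gamma n=\gamma(\sigma+n_1+n_2)\le\Big(2\gamma+\frac{1+2\gamma}{1-5\gamma}\Big)k+O(k^{2/3}).
\]
The coefficient of $k$ is less than $1+12\gamma$, because $\gamma<1/20$. For large $k$ this contradicts the choice of $n$, and the claim follows.

Under either hypothesis, the test is thus correct whenever the vector $x(\theta)$ of true residuals is admissible.

\emph{Step 4: the error probability.} On $\{\xi\le v\}$ the vector $x(\theta)$ equals $x^v=(\delta\eta_l^v/v)_{l\le n}$. By Lemma~\ref{blocks},
\[
\E[\phi(\lambda x_l^v)\mid\G_{l-1}]\le\lambda^2s_+ .
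\]
Let $q_j$ be the probability that $x^v$ has at least $j$ large indices. For $i<n$, the event $\{\sigma(x^v)\le i\}$ belongs to $\G_i$ and has probability at most $q_k$. Apply the Azuma--Hoeffding inequality conditionally on $\G_i$, and sum over $i$, $j$ and $\lambda$. Since $n=O(k)$, we obtain
\begin{equation}\label{azuma}
\P\{x^v\text{ is not admissible}\}\le4n^2\exp\Big(-\frac{k^{4/3}}{8n}\Big)q_k\le e^{-c_\gamma k^{1/3}}q_k
\end{equation}
for some $c_\gamma>0$ and all small $\eps$.

To bound $q_k$, apply \eqref{step} to the event that at least $j$ large indices precede $i$, and sum over $i\le n$. This gives
\[
q_{j+1}\le B\,\Phi_v(q_j),\qquad B=n\gamma^{-4}=O(k).
\]

If $p>1$, then $\Phi_v(u)\le p'\pi^{1/p}u^{1/p'}$. With $w=(Bp')^p\pi\ge\pi$ we get $q_{j+1}/w\le(q_j/w)^{1/p'}$. By the choice of $k$,
\[
q_k\le w\,(1/\pi)^{(p')^{-k}}\le ew=O(k^p\pi).
\]

If $p=1$, then $q_j\le\pi B^2\max(\ell_j,1)$ for all $j\le m$. This is clear for $j=0$. If it holds for some $j<m$, then by \eqref{phi1}
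\[
q_{j+1}\le\pi B(1+2\log B+\ell_{j+1})\le\pi B^2\max(\ell_{j+1},1),
\]
since $B\ge2+2\log B$. Hence $q_k=O(k^2\pi)$.

In both cases the right side of \eqref{azuma} is $o(\pi)$, uniformly over $\mathcal W_p$. The error probability is at most $\P\{\xi>v\}+o(\pi)\le\pi+o(\pi)$, which is at most $\eps$ for small $\eps$. The test uses information $nh\sim(1+12\gamma)kv/\delta^2$. Letting $\gamma\downarrow0$ and recalling that $\mathcal L_p\subset\mathcal W_p$ completes the proof.
\end{proof}

\begin{remark}
Steps 3 and 4 apply to every $\theta\in\mathbb R$. Hence the set of all $\vartheta$ with admissible $x(\vartheta)$ is a confidence set of diameter at most $\delta$, with coverage at least $1-\eps$ throughout $\mathcal W_p$.
\end{remark}

\section{Tests with free stopping}

A \emph{sequential test} consists of a wide sense stopping time $\tau$ of the filtration generated by $Y$, $F$ and the randomization, together with a decision that is measurable at time $\tau+$. Its \emph{cost} in a class $\mathcal C$ is the supremum of $\E F_{\tau+}$ over the models of $\mathcal C$ with $\theta=0$ or $|\theta|\ge\delta$. Let $S(\mathcal C,\eps)$ be the infimum of the costs of the tests that err with probability at most $\eps$ in all these models.

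A sequential test can go on observing when it sees the large jumps of Lemma~\ref{chain}. To deceive it, the noise must imitate a steady drift. The following inequality bounds the probability of such an imitation.

\begin{lemma}\label{run}
Let $p\ge1$, $\gamma\in(0,1/4)$ and $\mu>0$. Let $x_1,\dots,x_n$ be martingale differences for a filtration $(\mathcal H_i)$. Let $0\le\xi_1\le\dots\le\xi_n$ be adapted, and suppose that
\[
\E[x_i^2\mid\mathcal H_{i-1}]\le\E[\xi_i\mid\mathcal H_{i-1}],\qquad\E\xi_n^p\le1 .
\]
Then the event $A=\{x_i\ge\sqrt\mu\text{ for all }i\le n\}$ satisfies
\[
\P(A)\le\frac{p^{p-1}}e\Big(\frac{1+(p+1)\gamma}{(1-3\gamma)\,n\mu}\Big)^p+3e^{-\gamma^2n/2}.
\]
\end{lemma}

\begin{proof}
Put $\xi_0=w_0=0$, $D_0=1$ and, for $i\ge1$,
\[
D_i=D_{i-1}+\E[\xi_i-\xi_{i-1}\mid\mathcal H_{i-1}],\qquad w_i=\xi_{i-1}+\gamma D_i .
\]
The sequence $w_1,\dots,w_n$ is positive, non-decreasing and predictable. The terminal value of the compensator of an increasing sequence has $L^p$ norm at most $p$ times that of the sequence \cite[Chapter~VI]{DM}. Thus $\|w_n\|_p\le1+(p+1)\gamma$. Also $\E D_n\le2$.

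Call $i$ \emph{regular} if $D_i-D_{i-1}\le\gamma D_i$. This event belongs to $\mathcal H_{i-1}$, and on it $\E[x_i^2\mid\mathcal H_{i-1}]\le w_i$. At an irregular index $D_i\ge e^\gamma D_{i-1}$. By Markov's inequality, the probability that there are at least $\gamma n$ irregular indices is at most $2e^{-\gamma^2n}$.

Put $g_i=\log(1+\mu/w_i)$ if $i$ is regular, and $g_i=0$ otherwise. Cantelli's inequality gives $\P\{x_i\ge\sqrt\mu\mid\mathcal H_{i-1}\}\le e^{-g_i}$. By successive conditioning,
\begin{equation}\label{super}
\E\Big[I_A\exp\Big(\sum_{j\ge i}g_j\Big)\,\Big|\,\mathcal H_{i-1}\Big]\le1,\qquad1\le i\le n .
\end{equation}
By the case $i=1$, the probability that $A$ occurs and at least $\gamma n$ regular indices have $w_j\le\mu/\gamma$ is at most $(1+\gamma)^{-\gamma n}\le e^{-\gamma^2n/2}$.

Let $A'$ be what remains of $A$ after these two exceptional events are removed. On $A'$, at least $(1-2\gamma)n$ indices are regular and have $\mu/w_j<\gamma$. Each of them satisfies $w_jg_j\ge(1-\gamma)\mu$. Hence
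\[
G:=\sum_{j\le n}w_jg_j\ge(1-3\gamma)n\mu\qquad\text{on }A' .
\]

Now consider
\[
J=\sum_{i\le n}(w_i^p-w_{i-1}^p)\exp\Big(\sum_{j\ge i}g_j\Big)
=\int_0^{w_n}pz^{p-1}\exp\Big(\sum_{j\le n}g_jI_{\{w_j\ge z\}}\Big)dz .
\]
Since $(w_i)$ is predictable, \eqref{super} gives $\E[J;A]\le\E w_n^p$. On the other hand, Jensen's inequality for the logarithm and the uniform distribution on $(0,w_n)$ gives
\[
J\ge p\,w_n^p\exp\Big(1-p+\frac G{w_n}\Big)\ge e\,p^{1-p}G^p .
\]
The second inequality holds on $A'$ because $w^pe^{G/w}$ is smallest at $w=G/p$. Therefore
\[
\P(A')\le\frac{p^{p-1}}e\,\frac{\E w_n^p}{((1-3\gamma)n\mu)^p},
\]
and the lemma follows.
\end{proof}

\begin{theorem}\label{seq}
Fix $p\ge1$, $\delta>0$ and $\kappa\ge0$. As $\eps\to0$,
\[
S(\mathcal L_p,\eps)\sim\frac1{\delta^2}\Big(\frac{p^{p-1}}{e\,\eps}\Big)^{1/p}.
\]
The lower bound holds for basic models.
\end{theorem}

\begin{proof}
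Put $v=(pe\eps)^{-1/p}$ and $T=pv$. The assertion is that $\delta^2S(\mathcal L_p,\eps)\sim T$. Fix $\gamma\in(0,1/4)$.

\emph{Lower bound.} By rescaling we may assume that $\delta=1$. Put $t_0=(p-1)(1-\gamma)v$ and
\[
c(t)=\min\Big(v,\ \gamma v+\frac t{p-1}\Big)\quad\text{if }p>1,\qquad c(t)=v\quad\text{if }p=1 .
\]
Let $\zeta\ge0$ be a random time with
\[
\P\{\zeta>t\}=s(t):=e\eps\exp\Big(\int_t^{t_0}\frac{dr}{c(r)}\Big),\qquad t\ge0 .
\]
For $t\le t_0$ we have $s(t)=e\eps(v/c(t))^{p-1}$. In particular $s(0)<1$ for small $\eps$, and the remaining mass is placed at $\zeta=0$. Since $c\le v$, with equality from $t_0$ on,
\begin{equation}\label{surv}
s(t)\ge e\eps\,e^{(t_0-t)/v}\qquad\text{for all }t\ge0 .
\end{equation}

The hazard rate of $\zeta$ on $(0,\infty)$ is $1/c$. Hence
\[
M_t=c(\zeta)I_{\{0<\zeta\le t\}}-t\wedge\zeta
\]
is a martingale in the filtration generated by the events $\{\zeta\le t\}$, and $\langle M\rangle_t=\int_0^{t\wedge\zeta}c(r)\,dr$. As $c$ is non-decreasing, \eqref{A1} holds with $\xi=c(\zeta)I_{\{\zeta>0\}}$. Moreover,
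\[
\E\xi^p=\int_0^{t_0}c(t)^{p-1}s(t)\,dt+v^ps(t_0)=e\eps\,(v^{p-1}t_0+v^p)\le pe\eps v^p=1 .
\]
So $X_t=t+M_t$ is a model in $\mathcal L_p$ with $\theta=1$, and its path vanishes on $[0,\zeta)$.

Take a test with errors at most $\eps$ and cost $S<\infty$. Run it in the model $X\equiv0$, where $\theta=\xi=0$. Let $\tau$ be its stopping time there, and let $D$ be the event that it accepts $\theta=0$. Both depend only on the randomization, and $\E\tau\le S$, $\P(D)\ge1-\eps$. With the same randomization, the test errs in the model $X_t=t+M_t$ on the event $D\cap\{\zeta>\tau\}$. By \eqref{surv} and Jensen's inequality,
\[
\eps\ge\E[s(\tau);D]\ge e\eps\,e^{t_0/v}\big(e^{-S/v}-\eps\big).
\]
It follows that $S/v\ge p-(p-1)\gamma-o(1)$. Now let $\gamma\downarrow0$.

\emph{Upper bound.} Fix
\[
\Lambda>\Lambda_0:=\frac{1+(p+1)\gamma}{(1-3\gamma)(1-\gamma)^2},
\]
and put $n=\lceil\log^2(1/\eps)\rceil$ and $h=\Lambda T/(\delta^2n)$. Note that $h\to\infty$. Observe $n+1$ blocks and proceed as follows.
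\begin{itemize}
\item If $|y_i|\le\gamma\delta d_i$ for all $i$, stop and accept $\theta=0$.
\item If $y_i\ge(1-\gamma)\delta d_i$ for all $i$, or $y_i\le-(1-\gamma)\delta d_i$ for all $i$, stop and reject $\theta=0$.
\item Otherwise continue, and apply to all the data an $H'$-test with errors at most $\eps^{3/2}$, where $H'\ge(n+1)h$.
\end{itemize}
By Theorem~\ref{sharp} and $\mathcal L_p\subset\mathcal W_p$, we can take $H'=O(nT^{3/2})$.

Under either hypothesis, the third case requires $|\eta_i|>\gamma\delta d_i$ for some $i$. By Lemma~\ref{blocks}(ii) and Chebyshev's inequality, this has probability $O(n/h)=O(n^2/T)$. The cost is therefore at most
\[
(n+1)h+\kappa+O(n^3T^{1/2})=(\Lambda+o(1))\,T/\delta^2 .
\]

A wrong decision in the first two cases requires $\eta_1,\dots,\eta_{n+1}$ to have the same sign and absolute values at least $(1-\gamma)\delta(h-\kappa)$. By Lemma~\ref{blocks}(ii), we may apply Lemma~\ref{run} with
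\[
\mathcal H_i=\G_{i+1},\qquad x_i=\frac{\operatorname{sign}(\eta_1)\,\eta_{i+1}}{\sqrt{h+\kappa}},\qquad
\mu=\frac{(1-\gamma)^2\delta^2(h-\kappa)^2}{h+\kappa}.
\]
Here $n\mu\sim(1-\gamma)^2\Lambda T$, $p^{p-1}/(eT^p)=\eps$ and $e^{-\gamma^2n/2}=o(\eps)$. The total error probability is at most
\[
\big((\Lambda_0/\Lambda)^p+o(1)\big)\eps+\eps^{3/2},
\]
which is less than $\eps$ for small $\eps$. It remains to let $\Lambda\downarrow\Lambda_0$ and then $\gamma\downarrow0$.
\end{proof}

\begin{remark}
An $H$-test has cost at most $H+\kappa$. In $\mathcal L_1$, the LS test on a single block, which rejects when $|y_1|\ge\delta d_1/2$, has errors at most $4(h+\kappa)/(\delta^2(h-\kappa)^2)$. This is the argument of \cite{AMP} for \eqref{source}. Together with Theorem~\ref{seq}, these facts give
\[
1/e-o(1)\le\delta^2\eps\,H(\mathcal L_1,\eps)\le4+o(1).
\]
We do not determine the exact constant for $H(\mathcal L_1,\eps)$. For $p>1$, the ratio $H(\mathcal L_p,\eps)/S(\mathcal L_p,\eps)$ has exact order $\log\log(1/\eps)$.
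\end{remark}

\section{Consequences for estimation and examples}

The mean square bound $\E\xi/H$ suggests that some robust estimator might have a $2p$-th error moment of order $\E\xi^p/H^p$. No such estimator exists.

\begin{theorem}\label{moments}
Let $p>1$ and $H>0$, and let $\tilde\theta$ be any estimator, possibly randomized, based on $(X_t)_{t\le H}$. With suprema taken over the basic models in $\mathcal L_p$ and over all $\theta\in\mathbb R$,
\[
\liminf_{r\to\infty}\Big(\frac{r^2}{\log\log r}\Big)^p\sup\P\{|\tilde\theta-\theta|\ge r\}\ge(4H\log p')^{-p}.
\]
In particular, $\sup\E|\tilde\theta-\theta|^{2p}=\infty$.
\end{theorem}

\begin{proof}
Suppose that, for some $\lambda>0$ and along a sequence $r\to\infty$, the supremum of the probabilities is at most $\eps=(\lambda r^{-2}\log\log r)^p$. Take $\delta=2r$. The $H$-test that rejects $\theta=0$ when $|\tilde\theta|\ge r$ has errors at most $\eps$ in the basic models of $\mathcal L_p$. The lower bound in \eqref{loglog} is uniform in $\delta$, and $\log\log(1/\eps)\sim\log\log r$. Hence
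\[
4r^2H\ge(1-o(1))\,\frac{r^2}{\lambda\log p'},
\]
so that $\lambda\ge(4H\log p')^{-1}$. The last assertion follows from Markov's inequality.
\end{proof}

\begin{remark}
Theorem~\ref{moments} needs both jumps and a noise level that is not fixed at time zero. In a basic model with continuous $M$, the Burkholder--Davis--Gundy inequality gives $\E|X_H/H-\theta|^{2p}\le C_pH^{-p}\E\xi^p$. Suppose instead that $M$ may jump but $\xi$ is $\mathcal F_0$-measurable. Fix an integer $m>p$, put $h=H/(2m-1)$, and let $\tilde\theta$ be the median of $y_1/h,\dots,y_{2m-1}/h$. An error greater than $r$ requires $|\eta_i|>rh$ in at least $m$ blocks, so
\[
\P\{|\tilde\theta-\theta|>r\mid\mathcal F_0\}\le\Big(\frac{4\xi}{r^2h}\Big)^m .
\]
Integration again gives the bound $C_pH^{-p}\E\xi^p$. In both situations, information $O(\delta^{-2}\eps^{-1/p})$ suffices for testing under $\E\xi^p\le1$.
\end{remark}

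We end with three applications of Theorem~\ref{general}. In each of them $\delta$ and $\kappa$ are fixed, $\eps\to0$, and \eqref{iter} is used with $\pi=\eps$. We write $L=\log(1/\eps)$.

\begin{example}\textbf{Bounded noise level.}
If $Q$ is constant, then $\Phi_v(u)=u$ and $K(\eps)=\lceil L/\log5\rceil$. We recover the known order $H(\mathcal T_Q,\eps)\asymp L$.
\end{example}

\begin{example}\textbf{Noise level with a log-normal tail.}
Let $Q(u)=\exp\sqrt{\log(1/u)}$. Then $\int_0^uQ(s)\,ds\asymp uQ(u)$, so $\Phi_v(u)\asymp uQ(u)/v$ for $u\ge\eps$. Put $t_j=\log(1/u_j)$, and recall that $t_{j+1}-t_j\ge\log5$. As long as $t_j<L$,
\[
t_{j+1}-t_j\asymp1+\sqrt L-\sqrt{t_j}\asymp\frac{L-t_j+\sqrt L}{\sqrt L}.
\]
At each step the quantity $L-t_j+\sqrt L$ loses a fraction of order $L^{-1/2}$ of its value. It must fall from $L+\sqrt L$ to $\sqrt L$, so $K(\eps)\asymp\sqrt L\log L$. Therefore
\[
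H(\mathcal T_Q,\eps)\asymp e^{\sqrt L}\,\sqrt L\,\log L .
\]
\end{example}

\begin{example}\textbf{Noise level with a very heavy tail.}
Let $Q(u)=u^{-1/p}$ with $0<p<1$. Then $\Phi_v(1)\le\eps/(1-p)$, so $K(\eps)$ is bounded and $H(\mathcal W_p,\eps)\asymp\eps^{-1/p}$. Combining this with Theorem~\ref{sharp}, we see that $\eps^{1/p}H(\mathcal W_p,\eps)$ has order $1$ for $p<1$, order $\log^*(1/\eps)$ for $p=1$, and order $\log\log(1/\eps)$ for $p>1$.
\end{example}

\end{document}
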